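# Distributed Constraint-coupled Resource Allocation: The Exact Price of a Recovery Deadline

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well a network can allocate a shared resource when every local disturbance must be compensated by a deadline. Costs, consumptions and local constraints are convex. Disturbances may strike at every iteration and may be arbitrarily dependent. For disturbances of arbitrary sizes and a common duty cycle, we prove that the best accuracy of *any* distributed algorithm equals the value of an explicit convex program whose constraints are cuts of the network. A linear relay algorithm attains this value, so nonlinear feedback, randomization and unlimited messages bring no advantage. For arbitrary finitely supported marginal laws, the relay is optimal up to a factor 5 in the disturbance amplitude, on every network and for all costs. The converse uses one Brownian motion to couple the disturbances so that no agent learns too much about the price of the resource. Both results extend to an equality constraint. For several resources we give an exact result for rare disturbances and an approximation for smooth problems, and we show that computing the optimal accuracy is NP-hard already for two resources.

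*Key words:* Distributed optimization; anytime feasibility; violation robustness; team decision theory; affine policies.

## 1 Introduction

In a distributed resource allocation problem (DRAP), agents with individual costs share a limited budget. In real-time applications the budget is a hard limit. If a fault removes part of it, the agents have a fixed number of iterations to bring their consumption back under the limit.

News of a fault travels one link per iteration, so only nearby agents can react in time. These agents may have little to give up, or may give it up only at high cost. The network must therefore keep some resource idle, or place it in advance where it can be released quickly. Both precautions cost accuracy. This paper computes the smallest possible cost.

### 1.1 Related works

Algorithms with feasible iterates have been built from weighted gradient exchanges [2], barrier functions [3], and primal decomposition or safe gradient flows [4,5], recently also for time-varying data [6]. Wu, Zhu, Chen and Guan [1] added the requirement of recovery by a deadline. Their DanyRA algorithm keeps a buffer, and they bound both its recovery time and its error in terms of that buffer. The resulting trade-off is our starting point. It combines two upper bounds for one algorithm, so it does not say what other algorithms can achieve. It also assumes agents without capacity limits, and [1] leaves open both persistent disturbances and robustness for equality constraints.

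Optimizing over all algorithms is a team decision problem. Affine policies are optimal for Gaussian quadratic teams [7] and for minimax quadratic teams [8]. Ambrus, Gao and Milán [9] study risk sharing with local information and obtain linear rules for exponential utilities and a known Gaussian law. With hard constraints, Lin and Bitar [10] give computable lower bounds, which are not guaranteed to be tight. Exactness results for constrained robust problems [11–14] concern a single decision maker. To our knowledge, no exact solution or universal approximation was known for the present problem, which combines general convex costs, hard constraints and arbitrary overlapping information sets.

Our upper bound uses two classical tools, the supply–demand theorem [15] and the comonotone bound for sums [16]. The closest idea to our converse is due to de Oliveira, Ishii and Lin [17], who couple given signals so that they are least informative to one observer. We need a single coupling that works for all agents at once. We build it from Brownian exit times, a standard device in Skorokhod embedding [18].

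### 1.2 Contribution

1) For a common duty cycle, we determine the optimal accuracy over all distributed algorithms, for every directed network, deadline and disturbance amplitude (Theorem 1).

2) We give a relay algorithm that attains it. After a convex design step, the decisions can be taken affine in the disturbances.

3) For heterogeneous disturbance statistics, we prove that the relay is optimal up to an absolute constant in the amplitude (Theorem 2).

4) We treat an equality constraint (Theorem 3) and several resources (Theorem 4). The latter includes a guarantee for smooth strongly convex problems with the coupling of [1], and a hardness result that limits any further exact theory.

Section 2 states the problem and Section 3 develops the algorithm. Section 4 proves its optimality, Section 5 gives the extensions, and Section 6 solves two examples. Section 7 concludes.

*Notations:* We write $y_+=\max\{y,0\}$ and $\mathbf 1\{\cdot\}$ for an indicator. The random variable $U$ is uniform on $(0,1]$. For bounded random variables, $Y\le_{\rm cx}Y'$ means $\mathbb E\chi(Y)\le\mathbb E\chi(Y')$ for every convex $\chi$. If both have mean zero, this is equivalent to
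$$\mathbb E(\pm Y-t)_+\le\mathbb E(\pm Y'-t)_+\quad\text{for both signs and all }t\ge0;$$
see [19, Section 3.A]. An infeasible minimization has value $+\infty$.

## 2 Problem Formulation

Consider the DRAP
$$\min\ f(\mathbf x)=\sum_{i=1}^nf_i(x_i)\quad\text{s.t.}\quad x_i\in X_i,\quad\sum_{i=1}^ng_i(x_i)\le D.\tag{1}$$

**Assumption 1.** Each $X_i\subseteq\mathbb R^p$ is nonempty, closed and convex. The functions $f_i,g_i:\mathbb R^p\to\mathbb R$ are convex, and $f_i$ has bounded sublevel sets on $X_i$.

The agents $\mathcal N=\{1,\dots,n\}$ communicate over a directed graph, which need not be connected. Let $B_a(j)$ be the set of agents reachable from $j$ through at most $a$ links. It contains $j$.

**Disturbances and deadlines.** At iteration $k\ge0$, agent $j$ alone observes a shock $\xi_{j,k}\in[0,1]$. We set $\xi_{j,k}=0$ for $k<0$. Given weights $w_{j,a}\ge0$, the decisions must satisfy
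$$\sum_{i=1}^ng_i(x_{i,k})\le D-\sum_{j=1}^n\sum_{a=0}^Hw_{j,a}\,\xi_{j,k-a}.\tag{2}$$

In the *basic model with deadline $T$*, $w_{j,T}=w_j$ and all other weights vanish. Then $w_j\xi_{j,k}$ is the resource currently lost, or consumed involuntarily, at agent $j$. Every change of it must be compensated $T$ iterations later. The case $T=0$ is anytime feasibility with no grace period. Other weights describe shocks that linger or build up.

**Algorithms.** An *algorithm* chooses $x_{i,k}\in X_i$ as a measurable function of the shocks
$$\{\xi_{j,k-a}:\ a\ge0,\ i\in B_a(j)\}$$
and of a shared random seed that is independent of the shocks. This includes every method that uses one communication round per iteration. Messages, memory and computation are unlimited, and all agents may know all problem data. An algorithm is *safe* if (2) holds for every seed, every shock sequence and every $k$.

**Accuracy.** In the *homogeneous case*, a law of the shocks is admissible if
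$$\mathbb E\xi_{j,k}\le q\qquad\text{for all }j,k,$$
where $q\in(0,1)$ is the duty cycle. Dependence across agents and time is arbitrary. This covers disruptions present with probability at most $q$. After shifting $D$, it also covers zero-mean noise in symmetric intervals of arbitrary widths, with $q=1/2$.

In the *general case*, agent $j$ has thresholds $0=h_{j,0}<\dots<h_{j,L_j}=1$ and numbers $1>q_{j,1}\ge\dots\ge q_{j,L_j}>0$. The $l$-th layer of a shock is
$$\xi^l_{j,k}=\min\Big\{1,\frac{(\xi_{j,k}-h_{j,l-1})_+}{h_{j,l}-h_{j,l-1}}\Big\}.$$
A law is admissible if $\mathbb E\xi^l_{j,k}\le q_{j,l}$ for all $j,k,l$. Let $\nu_j$ be the law on the thresholds with $\nu_j([h_{j,l},1])=q_{j,l}$. Every law whose marginals are stochastically dominated by the $\nu_j$ is admissible. Our lower bounds use marginals exactly equal to $\nu_j$, so they hold even if these marginals are known.

The accuracy of an algorithm, and the optimal accuracy, are
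$$J=\sup_{\text{admissible laws}}\ \limsup_{k\to\infty}\ \mathbb Ef(\mathbf x_k),\qquad J^\star=\inf_{\text{safe algorithms}}J.\tag{3}$$
Probability enters only the cost. Safety is required for every sequence.

To shorten notation, call a triple $e=(j,a,l)$ with $w_{j,a}>0$ a *component*, and set
$$w_e=w_{j,a}(h_{j,l}-h_{j,l-1}),\quad B_e=B_a(j),\quad q_e=q_{j,l},\quad\xi_{e,k}=\xi^l_{j,k-a}.$$
The right-hand side of (2) is then $D-\sum_ew_e\xi_{e,k}$, and agent $i$ sees $\xi_{e,k}$ exactly when $i\in B_e$. Let $\bar D=D-\sum_eq_ew_e$ be the mean budget.

Our goal is to compute $J^\star$ and to attain it.

## 3 Algorithm Development

Define the local value function
$$\varphi_i(s)=\min\{f_i(x):x\in X_i,\ g_i(x)\le s\}.$$
It is convex and nonincreasing.

A *plan* $(d,P)$ consists of shares $d_i$ and participation weights $P_{ie}$ with
$$\sum_id_i=D,\qquad P_{ie}\ge0,\qquad\sum_iP_{ie}=w_e,\qquad P_{ie}=0\ \text{ for }i\notin B_e.$$
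It allots $d_i-\sum_eP_{ie}\xi_{e,k}$ to agent $i$. An agent need not use its whole allotment, so plans include idle buffers. We choose the plan by the convex program
$$V=\min_{(d,P)}F(d,P),\qquad F(d,P)=\sum_i\int_0^1\varphi_i\Big(d_i-\sum_eP_{ie}\mathbf 1\{z\le q_e\}\Big)dz.\tag{4}$$
The integrals are finite sums, and the program has polynomial size.

In the homogeneous case the weights can be eliminated. For $S\subseteq\mathcal N$ let
$$\Lambda(S)=\sum_{e:\,B_e\subseteq S}w_e.$$
This is the largest loss that can fall due while no agent outside $S$ has seen anything.

**Proposition 1.** Under Assumption 1, in the homogeneous case, $V$ is the value of
$$\begin{aligned}\min_{x_i^0,x_i^1\in X_i}\quad&(1-q)f(\mathbf x^0)+qf(\mathbf x^1)\\ \text{s.t.}\quad&\sum_{i\notin S}g_i(x_i^0)+\sum_{i\in S}g_i(x_i^1)\le D-\Lambda(S)\quad\forall S\subseteq\mathcal N.\end{aligned}\tag{5}$$

*Proof:* See Appendix A. ∎

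We now implement a plan with short messages. For each $e=(j,a,l)$ and each $i\in B_e$, choose a walk $j=v_a,v_{a-1},\dots,v_0=i$ in which every step follows a link or stays in place. Give this walk the weight $P_{ie}$. For $1\le t\le H$, let $Q^t_{uv}$ be the total weight of the walks with $(v_t,v_{t-1})=(u,v)$, and set
$$\theta^t_{uv}=Q^t_{uv}\Big/\sum_{v'}Q^t_{uv'}.$$
If the denominator vanishes, set $\theta^t_{uv}=\mathbf 1\{u=v\}$.

Each agent keeps queues $\delta^0_i,\dots,\delta^H_i$, where $\delta^t_i$ holds losses that fall due in $t$ iterations. Algorithm 1 is written for the homogeneous case.

> **Algorithm 1: Relay algorithm**
>
> *Initialization:* all queues are zero before iteration $0$.
>
> For $k=0,1,\dots$, each agent $i$ performs:
>
> 1. *Information exchange:* for $0\le t<H$, receive $\theta^{t+1}_{ui}\delta^{t+1}_{u,k-1}$ from each in-neighbor $u$.
> 2. *Queue update:* for $0\le t\le H$, set $\delta^t_{i,k}=w_{i,t}\xi_{i,k}+\sum_u\theta^{t+1}_{ui}\delta^{t+1}_{u,k-1}$. The sum includes $u=i$ and is omitted for $t=H$.
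> 3. *Decision update:* let $x_{i,k}$ be the least-norm minimizer of $f_i$ over $\{x\in X_i:g_i(x)\le d_i-\delta^0_{i,k}\}$.

In the general case, group the components by the value of $q_e$. Each group has its own ratios $\theta$ and its own queues. Component $(i,t,l)$ feeds $w_e\xi^l_{i,k}$ into the queue $\delta^t_i$ of its group, and Step 3 subtracts the queues $\delta^0_i$ of all groups.

**Proposition 2.** Under Assumption 1, if $F(d,P)<\infty$, then Algorithm 1 is well defined and safe. Moreover, $\mathbb Ef(\mathbf x_k)\le F(d,P)$ for every admissible law and every $k$.

*Proof:* See Appendix B. ∎

*Remark 1.* In the homogeneous case each link carries $H$ scalars per iteration, and no online optimization is needed. Let $r_i=\sum_eP_{ie}$, and let $x_i^0,x_i^1$ attain $\varphi_i(d_i)$ and $\varphi_i(d_i-r_i)$. Step 3 may be replaced by
$$x_{i,k}=x_i^0+\frac{\delta^0_{i,k}}{r_i}(x_i^1-x_i^0),\tag{6}$$
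with $0/0=0$. By Appendix B, the ratio lies in $[0,1]$ and has mean at most $q$. Convexity and $f_i(x_i^1)\ge f_i(x_i^0)$ then give both conclusions of Proposition 2.

## 4 Optimality Analysis

The relay performs worst when all shocks occur together. That law does not give a matching lower bound. Against it, an algorithm can infer distant shocks from nearby ones and reserve expensive emergency actions for patterns of probability zero. Independent shocks fail as well, because they average out. The law we need lies between these two, and we construct it from the dual of (4).

### 4.1 Optimality of the Relay Algorithm

For $\rho>0$, let $V(\rho)$ be the value of (4) when all weights $w_e$ are multiplied by $\rho$ and $D$ is adjusted to keep $\bar D$ fixed. Thus $\rho$ scales the fluctuation of the budget about its mean, and $V(1)=V$. For $\pi\ge0$ define the concave function
$$\psi_i(\pi)=\inf_{x\in X_i}\{f_i(x)+\pi g_i(x)\}.$$

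The distinct numbers $q_e$ cut $(0,1]$ into cells. A *price profile* consists of nonincreasing functions $\pi_i:(0,1]\to[0,\infty)$ that are constant on cells and have a common integral $\lambda$. For such a profile put
$$\Phi_i(z)=\int_0^z(\pi_i(z')-\lambda)\,dz',\qquad y_e=\min_{i\in B_e}\Phi_i(q_e).$$

**Lemma 1.** Under Assumption 1,
$$V(\rho)=\sup_{\text{price profiles}}\Big\{\sum_i\mathbb E\psi_i(\pi_i(U))-\lambda\bar D+\rho\sum_ew_ey_e\Big\}.\tag{7}$$
If this value is finite, some plan attains it.

*Proof:* See Appendix C. ∎

In (7) each agent faces its own random price. The next lemma replaces these prices by one common random price, which each agent can estimate only from the shocks it sees.

**Lemma 2.** Let $C=1$ in the homogeneous case. Otherwise let $C=3$ if all $q_e\le1/2$, and $C=5$ if not. For every price profile there are binary random variables $\xi_e$ and a finitely valued random variable $M$ such that:

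i) $\mathbb P(\xi_e=1)=q_e$, and $\xi_{(j,a,l)}$ is nonincreasing in $l$;

ii) $M\ge-\lambda$, $\mathbb EM=0$, and $\mathbb E[M\xi_e]=y_e$ for all $e$;

iii) for every agent $i$,
$$\mathbb E\big[\lambda+M/C\ \big|\ (\xi_e)_{e:\,i\in B_e}\big]\ \le_{\rm cx}\ \pi_i(U).$$

*Proof:* See Appendix D. ∎

We can now state the main result.

**Theorem 1.** Under Assumption 1, in the homogeneous case:

i) a safe algorithm exists if and only if (5) is feasible;

ii) $J^\star$ equals the common value $V$ of (4) and (5);

iii) if $V<\infty$, Algorithm 1 with an optimal plan attains $J^\star$, also with the affine rule (6).

*Proof:* See Appendix E. ∎

In the basic model, the network and the deadline affect the optimal accuracy only through
$$\Lambda(S)=\sum_{j:\,B_T(j)\subseteq S}w_j.$$
Solving (4) for each $T$ therefore gives the entire trade-off curve between accuracy and deadline.

*Remark 2.* The lower bound uses nothing about the sets $B_e$ except that they are nonempty. Affine policies are thus optimal for the underlying static team problem under every pattern of observed components. In the basic model, the shocks in the proof can be taken independent and identically distributed over time. The bound then holds at every $k\ge T$, so Theorem 1 also holds for the long-run average of the expected cost.

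### 4.2 Trade-off under General Disturbance Statistics

When the agents have different statistics, the same algorithm loses at most an absolute constant.

**Theorem 2.** Under Assumption 1, in the general case,
$$V(1/5)\le J^\star\le V(1).\tag{8}$$
If all $q_e\le1/2$, the constant $1/5$ can be replaced by $1/3$.

*Proof:* See Appendix E. ∎

Hence any accuracy that some algorithm achieves is also achieved by the relay against fluctuations five times smaller. The constant does not depend on the network, deadline, costs, local constraints or marginal laws. We do not claim that it is the smallest possible.

## 5 Equality Constraints and Several Resources

**Theorem 3.** Let Assumption 1 hold with affine $g_i$. Replace the inequalities in (2), in the definition of $\varphi_i$, in Step 3 and in the definition of admissible laws by equalities. Then $J^\star=V$ in the homogeneous case, and Theorem 2 holds in the general case.

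*Proof:* See Appendix F. ∎

Now let $g_i$ take values in $\mathbb R^m$, with convex coordinates. Each resource has its own budget, weights and shocks, and (2) is required for each resource. Accordingly, $D$, $\bar D$ and $\Lambda(S)$ are vectors. We consider the homogeneous case and also allow $q=0$. For $q=0$, the accuracy (3) is the limiting cost of the undisturbed run, which is the regime in which [1] measures accuracy.

**Theorem 4.** Under Assumption 1, the following hold.

i) Let $q\in(0,1)$, $X_i=\mathbb R^p$ and $g_i(x)=A_ix$. Suppose each $A_i$ has full row rank with singular values in $[\underline\sigma,\bar\sigma]$, and each $f_i$ is $\mu$-strongly convex and $\ell$-smooth. Let $\bar f$ be the optimal cost at the budget $\bar D$. Then one relay per resource gives a safe algorithm with
$$J-\bar f\le\frac{\ell\bar\sigma^2}{\mu\underline\sigma^2}\,(J^\star-\bar f).$$

ii) Let $q=0$. Suppose each agent has a point $\underline x_i\in X_i$ with $g_i(\underline x_i)\le g_i(x)$ coordinatewise for all $x\in X_i$. Then
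$$J^\star=\min\Big\{f(\mathbf x):x_i\in X_i,\ \sum_{i\notin S}g_i(x_i)+\sum_{i\in S}g_i(\underline x_i)\le D-\Lambda(S)\ \ \forall S\Big\}.\tag{9}$$
If this value is finite, one relay per resource attains it.

iii) Computing $J^\star$ is NP-hard for $m=2$. This holds already in the basic model with $T=1$, $q=1/2$, scalar decisions in intervals, linear $g_i$ and piecewise linear $f_i$.

*Proof:* See Appendix G. ∎

Part ii) covers all packing problems, with $\underline x_i=0$. By part iii), Theorem 1 has no efficiently computable exact counterpart for general problems with two resources, unless $\mathrm P=\mathrm{NP}$.

## 6 Examples

Take an undirected ring with $f_i(x)=\frac12(x-b)^2$, $g_i(x)=x$ and $D=nd$, where $0<d<b$. In the basic model, let $c$ consecutive agents have $w_j=w$ and the others $w_j=0$. The agents that can react in time form a window of size $N=c+2T$. Assume $N<n$.

Any $c'\ge1$ exposed agents reach at least $c'+2T$ agents, and $c'w\le(c'+2T)cw/N$. By the supply–demand theorem, the weights can therefore be spread so that $r_i=cw/N$ throughout the window.

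**Frequent disturbances.** Let $X_i=\mathbb R$, $q\in(0,1)$ and $d+qw<b$. When all $d_i\le b$,
$$F(d,P)=\tfrac12\sum_i\big[(b-d_i+qr_i)^2+q(1-q)r_i^2\big].$$
This expression is minimized by the even spread together with $d_i-qr_i=\bar D/n$. That plan has all $d_i<b$, so it minimizes $F$ locally, and hence globally by convexity. Theorem 1 gives
$$J^\star=\frac n2\Big(b-\frac{\bar D}n\Big)^2+\frac{q(1-q)c^2w^2}{2(c+2T)}.$$
The second term is the excess over the optimum at the mean budget. No algorithm makes it decay faster than $1/T$ in this range.

**Rare disturbances and capacity limits.** Let $X_i=[0,b]$, $q=0$ and $cw\le\min\{D,Nb\}$. Put $\Delta=cw-Nd$. By (9), the exact optimum $x_i=d$ is compatible with the deadline if and only if $\Delta\le0$, that is,
$$T\ge\frac{c(w-d)}{2d}.$$

If $\Delta>0$, give $cw/N$ to each agent in the window and divide the rest equally among the others. This point is feasible for (9). It is also optimal under the two constraints for $S=\emptyset$ and $S$ equal to the window. The least possible optimality gap is therefore
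$$\frac{n\Delta^2}{2N(n-N)}.$$

A uniform buffer $x_i=d-\omega$ needs $\omega\ge\Delta/(n-N)$ and loses at least $n(b-d)\Delta/(n-N)$. Its loss is linear in $\Delta$, whereas the optimal loss is quadratic. The optimal plan leaves nothing idle and moves resource toward the exposed agents.

## 7 Conclusion

For one resource and a common duty cycle, the price of a recovery deadline is the value of a convex program, and a linear relay attains it. The relay remains optimal up to an absolute constant under general marginal statistics. With two resources, exact evaluation becomes NP-hard.

Unlike DanyRA, the relay needs disturbance bounds and a plan computed before operation. The model also assumes reliable links and no limit on how fast a decision may change. Removing these restrictions, and finding the best constant in (8), remain open.

## Appendix A. Proof of Proposition 1

With $r_i=\sum_eP_{ie}$, the objective of (4) is
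$$\sum_i\big[(1-q)\varphi_i(d_i)+q\varphi_i(d_i-r_i)\big].$$
Given a plan of finite cost, let $x_i^0$ and $x_i^1$ attain $\varphi_i(d_i)$ and $\varphi_i(d_i-r_i)$. A component with $B_e\subseteq S$ is assigned entirely inside $S$, so $\sum_{i\in S}r_i\ge\Lambda(S)$. Hence $(\mathbf x^0,\mathbf x^1)$ is feasible for (5) and has the same cost.

Conversely, let $(\mathbf x^0,\mathbf x^1)$ be feasible for (5). Set
$$\gamma_i=\max\{g_i(x_i^0),g_i(x_i^1)\},\qquad c_i=\gamma_i-g_i(x_i^1),\qquad\omega=D-\sum_i\gamma_i.$$
Apply the constraint of (5) to $S\cup\{i:g_i(x_i^1)>g_i(x_i^0)\}$. Since $\Lambda$ is monotone,
$$\Lambda(S)\le\omega+\sum_{i\in S}c_i\quad\text{for all }S.\tag{10}$$
In particular $\omega\ge0$.

The supply–demand theorem [15] states that demands in a bipartite network can be met if and only if every set of demands is at most the total capacity of its neighbors. Let demand $w_e$ be adjacent to the agents $i\in B_e$, of capacity $c_i$, and to a common buffer of capacity $\omega$. For a nonempty set of components, apply (10) with $S$ the union of their sets $B_e$. This verifies the condition, so all demands can be met.

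Let $P_{ie}$ be the amount of $e$ served by $i$, and start with $d_i=\gamma_i$. For $e=(j,a,1)$, add the amount served by the buffer to both $P_{je}$ and $d_j$. Add the unused buffer to $d_1$. The result is a plan with $d_i\ge g_i(x_i^0)$ and $d_i-r_i\ge g_i(x_i^1)$. Its cost is at most the objective of (5). ∎

## Appendix B. Proof of Proposition 2

*Safety.* The queue recursion is linear with nonnegative coefficients. It preserves totals and moves mass by at most one link per iteration. The amount subtracted in Step 3 is therefore $\sum_eP'_{ie}\xi_{e,k}$, where $(d,P')$ is again a plan.

Suppose all shocks equal one and $k\ge H$. Downward induction on $t$ shows that, in each group, $\delta^t_{u,k}$ is the total weight of the walks with $v_t=u$. Taking $t=0$ shows that $P'$ and $P$ have the same row sums within each group. Hence $F(d,P')=F(d,P)$, and we may write $P$ for $P'$.

The allotment of agent $i$ lies in $[d_i-r_i,d_i]$, where $r_i=\sum_eP_{ie}$. Both endpoints occur in (4) on cells of positive length, because $0<q_e<1$. So $\varphi_i$ is finite on this interval and Step 3 is well defined. The allotments sum to the right-hand side of (2), which proves safety.

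*Cost.* We include the short proof of the comonotone bound [16]. Fix $i$ and $k$, and let
$$Y=\sum_eP_{ie}\xi_{e,k},\qquad Y'=\sum_eP_{ie}\mathbf 1\{U\le q_e\}.$$
For $t\in[0,r_i]$, write $t=\sum_et_e$ with $0\le t_e\le P_{ie}$, filling the components in order of decreasing $q_e$. This choice gives $(Y'-t)_+=\sum_e(P_{ie}-t_e)\mathbf 1\{U\le q_e\}$. Therefore
$$\mathbb E(Y-t)_+\le\sum_e\mathbb E(P_{ie}\xi_{e,k}-t_e)_+\le\sum_e(P_{ie}-t_e)q_e=\mathbb E(Y'-t)_+.$$

Interpolate $y\mapsto\varphi_i(d_i-y)$ linearly between the values taken by $Y'$. The interpolant dominates this function on $[0,r_i]$. It is also a constant plus a nonnegative combination of functions $(y-t)_+$. Hence $\mathbb E\varphi_i(d_i-Y)\le\mathbb E\varphi_i(d_i-Y')$. Summing over $i$ completes the proof. ∎

## Appendix C. Proof of Lemma 1

For a plan of the scaled problem put $\bar s_i=d_i-\sum_eP_{ie}q_e$. Then $\sum_i\bar s_i=\bar D$, and the argument of $\varphi_i$ in (4) is
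$$s_i(z)=\bar s_i-\sum_eP_{ie}(\mathbf 1\{z\le q_e\}-q_e).$$
For functions $b_i$ that are constant on cells, define
$$v(b)=\inf_{\text{plans}}\sum_i\int_0^1\varphi_i(s_i(z)+b_i(z))\,dz.$$
This function on a finite-dimensional space is convex, bounded below, and finite for large $b$.

It is also lower semicontinuous. Take a convergent sequence of perturbations, plans of bounded cost for them, and the points $x_i(z)$ that attain the values of $\varphi_i$. These points are bounded by Assumption 1. The weights $P$ are bounded too, so the inequalities $g_i(x_i(z))\le s_i(z)+b_i(z)$ bound each $\bar s_i$ from below. The $\bar s_i$ have a fixed sum and are therefore bounded. A convergent subsequence gives a plan for the limiting perturbation whose cost is at most the lower limit of the costs. The same argument proves attainment.

A proper lower semicontinuous convex function equals its biconjugate [20, Theorem 12.2]. Consequently
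$$v(0)=\sup_\pi\Big\{\sum_i\int_0^1\inf_s\big[\varphi_i(s)+\pi_i(z)s\big]dz+\inf_{\text{plans}}\Big[-\sum_i\int_0^1\pi_is_i\,dz\Big]\Big\},$$
where the $\pi_i$ range over all real functions that are constant on cells.

The infimum over $s$ equals $\psi_i(\pi_i(z))$ if $\pi_i(z)\ge0$, and $-\infty$ otherwise. The infimum over plans is $-\infty$ unless all $\pi_i$ have the same integral $\lambda$. In that case it equals
$$-\lambda\bar D+\min_P\sum_{i,e}P_{ie}\Phi_i(q_e)=-\lambda\bar D+\rho\sum_ew_ey_e.$$

It remains to make each $\pi_i$ nonincreasing. Replace $\Phi_i$ by its least concave majorant. This averages $\pi_i$ over certain unions of consecutive cells, so it preserves nonnegativity and the integral. It does not decrease any $y_e$. By Jensen's inequality it does not decrease $\mathbb E\psi_i(\pi_i(U))$ either. ∎

## Appendix D. Proof of Lemma 2

Each $\Phi_i$ is concave and vanishes at $0$ and $1$. Since $\pi_i\ge0$, we also have $0\le\Phi_i(z)\le\lambda(1-z)$. Define
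$$\alpha_e=\frac{y_e}{1-q_e}\le\lambda,\qquad\beta_e=\frac{y_e}{q_e}.$$

Let $W$ be a standard Brownian motion independent of $U$, and include $U$ in the initial $\sigma$-field.

- If $y_e>0$, let $\tau_e$ be the exit time of $W$ from $(-\alpha_e,\beta_e)$, and set $\xi_e=\mathbf 1\{W_{\tau_e}=\beta_e\}$.
- If $y_e=0$, set $\tau_e=0$ and $\xi_e=\mathbf 1\{U\le q_e\}$.

Finally let $\tau=\max_e\tau_e$ and $M=W_\tau$. A maximum of no stopping times is taken to be zero. Up to time $\tau$ the path stays in $[-\max_e\alpha_e,\max_e\beta_e]$, so optional stopping applies to all the times below.

*Proof of i).* When $y_e>0$, the probability of leaving at the top is $\alpha_e/(\alpha_e+\beta_e)=q_e$.

The layers of one shock share the set $B_e$, and hence the nonnegative concave function $\Phi=\min_{i\in B_e}\Phi_i$. If $\Phi$ vanishes at an interior point, it vanishes identically, and the layers are ordered through $U$. Otherwise $\Phi(z)/z$ is nonincreasing and $\Phi(z)/(1-z)$ is nondecreasing. So $q_e\le q_{e'}$ implies $\beta_e\ge\beta_{e'}$ and $\alpha_e\le\alpha_{e'}$. This gives $\xi_e\le\xi_{e'}$.

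*Proof of ii).* We have $M\ge-\max_e\alpha_e\ge-\lambda$ and $\mathbb EM=0$. Also,
$$\mathbb E[M\xi_e]=\mathbb E[W_{\tau_e}\xi_e]=q_e\beta_e=y_e.$$

*Proof of iii).* Fix $i$ and call $e$ *visible* if $i\in B_e$. Let $\sigma$ be the largest $\tau_e$ over visible components, and let $Y=W_\sigma$. All visible $\xi_e$ are determined by time $\sigma$. Given these variables, $M$ and $Y$ therefore have the same conditional expectation. By Jensen's inequality it suffices to prove
$$Y/C\le_{\rm cx}\Pi:=\pi_i(U)-\lambda.$$

Both sides have mean zero. For $t\ge0$ let $R_\pm(t)=\mathbb E(\pm\Pi-t)_+$. Restricting these expectations to $\{U\le q_e\}$ and $\{U>q_e\}$ gives, for every visible $e$,
$$R_+(t)\ge q_e(\beta_e-t),\qquad R_-(t)\ge(1-q_e)(\alpha_e-t).\tag{11}$$

If no component is visible, then $Y=0$ and the claim is immediate. In the homogeneous case the intervals are nested, so $\sigma=\tau_e$ for a visible $e$ with the largest $y_e$. Then
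$$\mathbb E(Y-t)_+=q(\beta_e-t)_+,\qquad\mathbb E(-Y-t)_+=(1-q)(\alpha_e-t)_+,$$
and (11) proves the claim with $C=1$.

In the general case fix $t\ge0$ and write $R=R_+(t)$. Split the visible components with $\beta_e>Ct$ into a first class with $q_e\le1/2$ and a second class with $q_e\ge1/2$. Ties may go to either class. Let $Y_1$ and $Y_2$ be the values of $W$ at the last exit time of each class.

If $Y>Ct$, then $\sigma=\tau_e$ for a visible component with $\beta_e=Y>Ct$. In that event $\sigma$ is the last exit time of the class of $e$. Hence
$$(Y-Ct)_+\le(Y_1)_++(Y_2-Ct)_+.\tag{12}$$

For $e$ in the first class, (11) and $t<\beta_e/C$ give
$$R\ge\Big(1-\frac1C\Big)q_e\beta_e=\Big(1-\frac1C\Big)(1-q_e)\alpha_e\ge\frac{C-1}{2C}\,\alpha_e.$$
Thus $Y_1\ge-2CR/(C-1)$. Since $\mathbb EY_1=0$,
$$\mathbb E(Y_1)_+=\mathbb E(-Y_1)_+\le\frac{2C}{C-1}R.$$
For $e$ in the second class, (11) gives $\beta_e-Ct\le2R$. Thus $(Y_2-Ct)_+\le2R$.

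With $C=5$, inequality (12) yields $\mathbb E(Y-Ct)_+\le(\frac52+2)R\le CR$, that is, $\mathbb E(Y/C-t)_+\le R_+(t)$. The lower tail follows in the same way after exchanging $(\alpha_e,1-q_e)$ with $(\beta_e,q_e)$.

If all $q_e\le1/2$, take $C=3$. The upper tail then needs only the first class, which contributes at most $3R_+(t)$. The lower tail needs only the second class, which contributes at most $2R_-(t)$. ∎

## Appendix E. Proof of Theorems 1 and 2

Proposition 2 and the attainment in Lemma 1 give $J^\star\le V$.

For the converse, fix a safe algorithm and a price profile whose value in (7) is finite. Divide time into blocks of $H+1$ iterations. For the block ending at $k$, draw an independent copy of the variables in Lemma 2. Whenever $w_{j,a}>0$, set $\xi_{j,k-a}=h_{j,l}$, where $l$ is the number of layers $l'$ with $\xi_{(j,a,l')}=1$. Draw all other shocks independently from their laws $\nu_j$. By Lemma 2 i), $\xi_{e,k}=\xi_e$ and every shock has marginal $\nu_j$. This law is admissible.

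Fix the end $k$ of a block. Condition on the seed and on all shocks not generated by that block's copy. Then $x_i=x_{i,k}$ is a function of $(\xi_e)_{e:\,i\in B_e}$ and takes finitely many values. Let
$$\eta=\lambda+M/C\ge0,\qquad\eta_i=\mathbb E\big[\eta\ \big|\ (\xi_e)_{e:\,i\in B_e}\big].$$
Multiplying (2) by $\eta$ and taking expectations gives
$$\begin{aligned}\mathbb Ef(\mathbf x)&\ge\sum_i\mathbb E\big[f_i(x_i)+\eta g_i(x_i)\big]-\lambda D+\sum_ew_e\mathbb E[\eta\xi_e]\\&=\sum_i\mathbb E\big[f_i(x_i)+\eta_ig_i(x_i)\big]-\lambda\bar D+\frac1C\sum_ew_ey_e\\&\ge\sum_i\mathbb E\psi_i(\eta_i)-\lambda\bar D+\frac1C\sum_ew_ey_e\\&\ge\sum_i\mathbb E\psi_i(\pi_i(U))-\lambda\bar D+\frac1C\sum_ew_ey_e.\end{aligned}\tag{13}$$
The equality uses the information constraint and Lemma 2 ii). The last step uses Lemma 2 iii) and the concavity of $\psi_i$, which is finite between the extreme values of $\pi_i$.

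Since $f$ is bounded below on $\prod_iX_i$, we may remove the conditioning. So (13) holds at the end of every block. Taking the supremum over price profiles and applying Lemma 1 gives $J\ge V(1/C)$. This proves Theorem 2. With $C=1$, Proposition 1 and Remark 1, it proves Theorem 1 ii) and iii).

For Theorem 1 i), feasibility of (5) gives a safe algorithm by Propositions 1 and 2. Conversely, take a safe algorithm, fix its seed, and let $k=H$. Its cost is bounded over the finitely many binary shock patterns. Then (13) bounds the supremum in (7), so $V<\infty$ and (5) is feasible. ∎

## Appendix F. Proof of Theorem 3

Three changes are needed.

In Appendix B, $\varphi_i$ is convex but need not be monotone. Its interpolant is an affine function plus a nonnegative combination of functions $(y-t)_+$. Since $\mathbb EY=\mathbb EY'$ for $k\ge H$, the cost bound holds for these $k$.

In Appendix C, $v$ is still finite somewhere, because $b$ can be chosen to match any given decisions. The identity $\inf_s[\varphi_i(s)+\pi s]=\inf_{x\in X_i}[f_i(x)+\pi g_i(x)]$ now holds for all real $\pi$. So Lemma 1 holds with price profiles of arbitrary sign.

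In Appendix D, nonnegativity of the prices was used only to obtain $M\ge-\lambda$. That bound is now unnecessary, because an equality may be multiplied by $\eta$ of either sign. Hence (13) holds unchanged. ∎

## Appendix G. Proof of Theorem 4

*Proof of i).* Let $\bar{\mathbf x}$ be optimal at the budget $\bar D$, with multiplier $\lambda\in\mathbb R^m_+$, and put $\bar s_i=A_i\bar x_i$. Then $\nabla f_i(\bar x_i)=-A_i^\top\lambda$ and $\lambda^\top(\sum_i\bar s_i-\bar D)=0$. Define
$$f_i^\pm(s)=f_i(\bar x_i)-\lambda^\top(s-\bar s_i)+\frac{c^\pm}2\|s-\bar s_i\|^2,\qquad c^-=\frac\mu{\bar\sigma^2},\quad c^+=\frac\ell{\underline\sigma^2}.$$
Strong convexity and smoothness give
$$f_i(x)\ge f_i^-(A_ix),\qquad f_i\big(\bar x_i+A_i^\dagger(s-\bar s_i)\big)\le f_i^+(s),$$
where $A_i^\dagger$ is the pseudoinverse.

The problems with costs $f_i^\pm$ and consumption $s$ each split into $m$ single-resource problems. Let $V^\pm$ be the sums of their values. Draw the resources independently, and apply (13) to each one while conditioning on the others. This gives $J^\star\ge V^-$. The optimal relays for $f_i^+$, followed by $x_i=\bar x_i+A_i^\dagger(s_i-\bar s_i)$, form a safe algorithm with $J\le V^+$.

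Let $(s^0,s^1)$ solve the programs (5) for $f^-$. Their constraints for $S=\emptyset$ and $S=\mathcal N$ imply
$$\sum_i\big[(1-q)s_i^0+qs_i^1\big]\le\bar D.$$
So the total linear term of the objective is nonnegative. Evaluating the objective for $f^+$ at the same point gives $V^+-\bar f\le(c^+/c^-)(V^--\bar f)$, which proves i).

*Proof of ii).* Fix a safe algorithm, a seed and $k\ge H$, and let $\mathbf x$ be the decision in the undisturbed run. Given $S$, set to one exactly the shocks of the components with $B_e\subseteq S$. Agents outside $S$ see no change and still choose $x_i$. Each agent in $S$ consumes at least $g_i(\underline x_i)$. By (2), $\mathbf x$ is feasible for (9), which proves the lower bound.

Conversely, let $\mathbf x$ solve (9). For each resource, apply the construction of Appendix A with $\mathbf x^0=\mathbf x$ and $\mathbf x^1=\underline{\mathbf x}$. Let each agent minimize $f_i$ subject to its $m$ allotments. The point $\underline x_i$ always satisfies them, so the algorithm is well defined and safe. Without shocks $x_i$ satisfies them too, so $J\le f(\mathbf x)$.

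*Proof of iii).* We reduce from unweighted MAX-CUT, which is NP-hard [21]. Take a simple graph on $\{1,\dots,N\}$ with $K\ge1$ edges and maximum cut size $\kappa$. Put
$$\varepsilon=\frac1{4K},\qquad\zeta=\frac1{2K(N+1)},\qquad\Gamma=\frac{4K(K+1)}{\varepsilon\zeta}.$$
Vertex $i$ becomes an agent with
$$X_i=[-N,N],\qquad g_i(x)=(ix,\,x),\qquad f_i(x)=|x|-\Gamma(i+1)x.$$
Each edge $e=\{i,i'\}$ with $i>i'$ becomes an agent with $X_e=\{0\}$ and zero cost and consumption, linked to $i$ and $i'$. Its shock acts on the first resource with weight $2(i-i')$. There are no other shocks. Let $D=(\sum_e(i-i'),\,0)$.

With $u_e=1-2\xi_{e,k-1}$, the slacks in (2) are
$$s_1=\sum_e(i-i')u_e-\sum_iix_i\ge0,\qquad s_2=-\sum_ix_i\ge0,$$
and the cost is
$$f(\mathbf x)=\|\mathbf x\|_1+\Gamma(s_1+s_2)-\Gamma\sum_e(i-i')u_e.\tag{14}$$
Vertex $i$ sees $u_e$ only if $i\in e$.

Let $x_i^\circ(u)=\sum_{e\ni i}\pm u_e$, with the plus sign when $i$ is the larger endpoint. This policy has zero slacks, and
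$$\max_{u\in[-1,1]^K}\|\mathbf x^\circ(u)\|_1=\max_{\varsigma\in\{\pm1\}^N}\sum_e|\varsigma_i-\varsigma_{i'}|=2\kappa.$$
Admissible laws have $\mathbb Eu_e\ge0$, so (14) gives $J^\star\le2\kappa$.

For the lower bound, let $u^\star\in\{\pm1\}^K$ attain the maximum. Join $-u^\star$ to $u^\star$ by a path that flips each coordinate once. Independently at each iteration, choose $u^\star$ with probability $1-\varepsilon$ and a uniform point of the path otherwise, and multiply the result by a fair random sign. This law is admissible and $\mathbb Eu=0$. Fix a safe algorithm and $k\ge1$, and condition on the seed and on the shocks of all iterations other than $k-1$.

Each point of the path has probability at least $\varepsilon/(2K+2)$. If some slack exceeds $\zeta$ at one of these points, then (14) has mean at least $2K\ge2\kappa$.

Otherwise all slacks on the path lie in $[0,\zeta]$. Flipping $u_e$ changes $\mathbf x-\mathbf x^\circ$ only at the endpoints $i,i'$ of $e$, by amounts $\Delta,\Delta'$ with
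$$|i\Delta+i'\Delta'|\le\zeta,\qquad|\Delta+\Delta'|\le\zeta.$$
Since $i-i'\ge1$, both $|\Delta|$ and $|\Delta'|$ are at most $(N+1)\zeta$. Summing along the path gives
$$\|\mathbf x(u^\star)-\mathbf x(-u^\star)\|_1\ge4\kappa-2K(N+1)\zeta=4\kappa-1.$$
The mean of (14) is then at least $(1-\varepsilon)(2\kappa-\frac12)\ge2\kappa-1$.

Thus $2\kappa-1\le J^\star\le2\kappa$, so $J^\star$ determines $\kappa$. All data are integers of polynomial size. ∎
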